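# Self-fulfilling congestion forecasts via a finite-dimensional fixed point

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main existence theorem of Geiger, Besserve, Winkelmann, Proissl and Schölkopf on predictive coordination assistants. It states that a large, random population of best-responding users admits a probabilistic congestion forecast that comes true when announced. We ask: (1) how simply can this be proved, and (2) which part of the proof is unavoidable?

For (1), we give a three-paragraph proof, for any number of slots and under weaker assumptions. We look for a fixed point among the finitely many coefficients of the users' expected utilities, and construct the forecast only afterwards. The proof uses Brouwer's theorem and dominated convergence, with no topology on measures and no estimates. For (2), we show that the existence theorem in turn implies Brouwer's theorem.

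## 1 INTRODUCTION

A public forecast of the crowd in a cafeteria or on a road changes when people go there. Whether a correct forecast exists is therefore a fixed point question. Geiger et al. [2019] study it for a continuum of user types who choose among finitely many slots. The composition of the population is random, so a forecast is a probability distribution over occupancy vectors. Their Theorem 2 says that some forecast equals the distribution of the outcome it causes. From this *self-fulfilling prophecy* they obtain a Bayesian Nash equilibrium (BNE) of the underlying game.

Their proof applies the Leray–Schauder–Tychonoff theorem to a space of measures, and verifies continuity by a local analysis around the roots of certain polynomials. Neither step is needed.

**Main goals and contributions:** We want (1) a short, complete proof of the theorem (Goal 1), and (2) an account of what any proof has to contain (Goal 2). We contribute the following:

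- We prove the theorem for any finite number of slots by one application of Brouwer's theorem (Theorem 1). BNE existence follows directly (Corollary 1). No result of Geiger et al. is used.
- We encode the fixed points of any polynomial self-map of a simplex as self-fulfilling prophecies, and so recover Brouwer's theorem from the existence theorem (Proposition 1).

**Closest related research overview:** The only earlier proof of the theorem that we know is the original one [Geiger et al., 2019, Section D.3]. We keep its observation that expected utility differences are nonzero polynomials in the type, so that ties are rare.

Our other ingredients also have precedents. In *polynomial and separable games*, a mixed strategy is replaced by finitely many moments, which range over a compact convex hull [Dresher et al., 1950; Stein et al., 2008]. For *nonatomic games* with complete information, Rath [1992] simplified the existence proof of Schmeidler [1973] by moving the fixed point argument to finite dimension. Deriving continuity from almost everywhere unique best responses and dominated convergence is standard; see, e.g., Hadikhanloo [2017, Lemma 2.2], who then applies Schauder's theorem to measures. Our contribution is to combine these ideas in the space of utility coefficients, where a random population causes no additional work. Section 4 discusses further literature.

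## 2 PRELIMINARIES AND SETTING

**Notation:** The bracket $[\cdot]$ equals $1$ if the enclosed statement holds and $0$ otherwise. The point mass at $y$ is $\delta_y$.

### 2.1 Large-scale setting and assistant-based system

**Setting 1 (Large-scale setting).** There are *slots* $K=\{0,\dots,n\}$ and *types* of users $i\in I=[0,1]$. Outcomes lie in the simplex $\Delta=\{y\in[0,1]^K:\sum_k y_k=1\}$.

- The *state* $X$ is a random variable with values in any measurable space. In state $x$, types are distributed with probability density $r(\cdot|x)$, where $r$ is jointly measurable.
- An *action profile* is a measurable map $b:I\to K$. Its *outcome* is the random vector $Y^b\in\Delta$ given by
$$Y^b_k=\int_0^1[b_i=k]\,r(i|X)\,di,\qquad k\in K. \tag{1}$$
It is measurable by Tonelli's theorem.
- The *utility* of type $i$ in slot $k$ under outcome $y$ is
$$\tilde U_i(k,y)=\sum_{m=0}^d c_{km}(y)\,i^m, \tag{2}$$
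where $c=(c_{km}):\Delta\to\mathbb R^{(n+1)(d+1)}$ is continuous.
- Types are ***diverse***: for all $k\ne l$ there is an $m$ such that $c_{km}-c_{lm}$ is a nonzero constant on $\Delta$.

This contains Setting 3 of Geiger et al., including its extension to any number of slots. They assume in addition that $c$ is polynomial, that $m\ge1$ in the diversity condition, and that $r$ is continuous in $i$ and in $x$. Such an $r$ is jointly measurable, being the pointwise limit of $r(\lfloor Ni\rfloor/N\,|\,x)$ as $N\to\infty$.

**Definition 1 (Self-fulfilling prophecy).** A *forecast* is a Borel probability measure $a$ on $\Delta$. In the *response* to $a$, each type maximizes its expected utility under $a$, and ties go to the lowest slot:
$$b^a_i=\min\operatorname*{arg\,max}_{k\in K}\int\tilde U_i(k,y)\,a(dy). \tag{3}$$
The forecast is a *self-fulfilling prophecy* if $Y^{b^a}$ has distribution $a$.

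All signals are constant in the large-scale setting of Geiger et al. An assistant policy $\pi$ is therefore a single forecast, and Definition 1 is exactly their condition $L^{\mathrm{pred}}_\pi=0$.

### 2.2 Game-theoretic and topological tools

A single type has no effect on the integral in Eq. 1. The equilibrium condition of the assistant-free game thus takes the following form.

**Definition 2 (Bayesian Nash equilibrium).** An action profile $b$ is a *BNE* if, for every type $i$, the slot $b_i$ maximizes $k\mapsto\mathbb E\,\tilde U_i(k,Y^b)$.

Beyond elementary integration and convexity, the existence proof uses only ***Brouwer's theorem*** [Brouwer, 1911]: *every continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

## 3 EXISTENCE OF CORRECT FORECASTS – ANALYSIS

### 3.1 Self-fulfilling prophecy existence

**Goal 1.** *Prove existence in Setting 1 without solving a fixed point problem over distributions.*

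**Theorem 1 (Large-Scale Self-Fulfilling Prophecy Existence).** *Every instance of Setting 1 has a self-fulfilling prophecy.*

This includes Theorem 2 of Geiger et al. and the many-slot version in their Section D.3. It also gives their Corollary 3:

**Corollary 1 (Large-Scale BNE Existence).** *Every instance of Setting 1 has a BNE.*

**Proof idea and interpretation:** The full proofs are in Sections A.1 and A.2. By Eq. 2, a forecast $a$ affects users only through the vector $z=\int c\,da$. The feedback loop therefore reads
$$\text{forecast}\ \longrightarrow\ \text{coefficients } z\ \longrightarrow\ \text{actions}\ \longrightarrow\ \text{distribution of the outcome}.$$
We may look for a fixed point at any stage of this loop, and we choose the second, which is finite-dimensional. Announce $z$, let users respond, and let $T(z)$ be the expected coefficient vector that results. Diversity leaves only finitely many types indifferent, which makes $T$ continuous. At a fixed point of $T$, the distribution of the outcome is the desired forecast.

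### 3.2 An instructive one-dimensional special case

Take two slots with $\tilde U_i(0,y)=0$ and $\tilde U_i(1,y)=i-q(y_1)$, where $q$ is a continuous congestion cost. Only one coefficient varies, so $z$ reduces to a number, the expected cost. The types above $z$ choose slot 1, and
$$T(z)=\mathbb E\,q\Big(\int_0^1[i>z]\,r(i|X)\,di\Big)$$
maps the interval $q([0,1])$ into itself. Here Brouwer's theorem is just the intermediate value theorem. The correct forecast may be a complicated distribution, but one scalar equation determines it.

### 3.3 Necessity of the fixed point step

**Goal 2.** *Determine whether a tool weaker than Brouwer's theorem could suffice.*

**Proposition 1 (Fixed Points as Prophecies).** *Let $g:\Delta\to\Delta$ be a polynomial map. There is an instance of Setting 1, meeting the additional assumptions of Geiger et al., whose self-fulfilling prophecies are exactly the $\delta_y$ with $g(y)=y$. Consequently, their existence theorem for $n+1$ slots implies Brouwer's theorem for the $n$-dimensional simplex.*

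The proof is in Section A.3. So any proof of the many-slot theorem is, after a few more lines, a proof of Brouwer's theorem in every dimension.

## 4 REMARKS AND FURTHER RELATED WORK

**What has become simpler:** The original proof has four parts.

1. It equips the forecasts with the weak topology, views them as a compact subset of a locally convex space, and invokes Leray–Schauder–Tychonoff.
2. It reduces weak continuity of the response map to convergence of outcomes uniformly in the state.
3. It writes each choice as a product of Heaviside functions and telescopes differences of these products.
4. It constructs one-sided local inverses at every root of every expected utility difference, to bound the measure of the types who switch slots.

We replace part 1 by Brouwer's theorem on an explicit convex hull. We replace parts 2–4 by the remark that finitely many strict inequalities survive a small perturbation, followed by dominated convergence. Adapting the argument of Hadikhanloo [2017] would also remove parts 2–4, but would still need compactness of a space of measures and an infinite-dimensional fixed point theorem. Working on the outcome simplex, as Rath [1992] does, is not enough here: for random $Y$, the mean $\mathbb E\,Y$ does not in general determine $\mathbb E\,c(Y)$.

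**Remarks on the assumptions:** The original proof uses a bounded density for $X$ and a uniform bound on $r$. Ours needs neither. It also needs no continuity of $r$, so it covers the discontinuous densities in the linear example of Geiger et al. [2019, Section 3.3.3]. Utilities need only be continuous in the outcome.

**The characterization theorem:** Theorem 1 of Geiger et al. relates prophecies to equilibria in a more general setting with signals. We do not use it. For completeness, Section B proves it by condensing their argument into one identity, and we claim no new idea there.

**Further general related work:** Brouwer's theorem was applied to correct public *point* predictions by Grunberg and Modigliani [1954] and Simon [1954]. Iwase et al. [2017] apply it to the mean of a Gaussian signal in congestion games with affine costs. In traffic assignment, equilibria are commonly formulated as fixed points in flows or costs [Cantarella, 1997], or in low-order moments of random flows [Watling, 2002]. Proposition 1 follows the tradition of deriving fixed point theorems from equilibrium existence [Uzawa, 1962; Torres-Martínez, 2006].

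## 5 CONCLUSIONS

Forecasts in the large-scale setting are distributions, but users respond to only finitely many of their averages. Taking these averages as the unknowns reduces the existence of a self-fulfilling prophecy, and of a BNE, to Brouwer's theorem and dominated convergence. For arbitrarily many slots, the existence theorem also implies Brouwer's theorem, so this remaining topological content cannot be removed.

# Appendix

## A Proofs for Section 3

### A.1 Theorem 1

**Theorem 1 (restated).** *Every instance of Setting 1 has a self-fulfilling prophecy.*

*Proof.* **The map:** Let $C\subset\mathbb R^{(n+1)(d+1)}$ be the closed convex hull of $c(\Delta)$. It is compact because $c$ is bounded. As an intersection of closed half-spaces, it contains the mean of every random vector with values in $c(\Delta)$. For $z\in C$, define
$$p_k(i,z)=\sum_{m=0}^d z_{km}\,i^m,\qquad b_i(z)=\min\operatorname*{arg\,max}_{k\in K}p_k(i,z),\qquad T(z)=\mathbb E\,c\big(Y^{b(z)}\big)\in C.$$
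The profile $b(z)$ is measurable, since each set $\{i:b_i(z)=k\}$ is given by finitely many polynomial inequalities.

**Continuity:** Let $z^t\to z$ in $C$. For $k\ne l$, diversity provides an $m$ and a constant $\gamma\ne0$ such that the linear equation $w_{km}-w_{lm}=\gamma$ holds for all $w\in c(\Delta)$, and hence for all $w\in C$. So the polynomials $p_k(\cdot,z)$, $k\in K$, are pairwise distinct, and their values are pairwise distinct at all but finitely many $i$. At each such $i$ the maximizer is strict, so $b_i(z^t)=b_i(z)$ for all large $t$. Dominated convergence in Eq. 1, with bound $r(\cdot|X)$, gives $Y^{b(z^t)}\to Y^{b(z)}$ for every value of $X$. As $c$ is continuous and bounded, dominated convergence then gives $T(z^t)\to T(z)$.

**The forecast:** By Brouwer's theorem, $T(z)=z$ for some $z\in C$. Let $a$ be the distribution of $Y^{b(z)}$. Then $\int c\,da=T(z)=z$, so by Eq. 2,
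$$\int\tilde U_i(k,y)\,a(dy)=p_k(i,z)\qquad\text{for all } i,k.$$
The response to $a$ is therefore $b(z)$, whose outcome has distribution $a$. ∎

### A.2 Corollary 1

*Proof.* Let $a$ be a self-fulfilling prophecy and let $b=b^a$. Since $Y^b$ has distribution $a$, we have $\mathbb E\,\tilde U_i(k,Y^b)=\int\tilde U_i(k,y)\,a(dy)$. By Eq. 3, $b_i$ maximizes this over $k$, for every $i$. ∎

### A.3 Proposition 1

*Proof.* **The instance:** Let $X$ be uniform on $[0,1]$ and let $r\equiv1$. Put $t_j(y)=\sum_{l<j}g_l(y)$, so that $0=t_0\le t_1\le\dots\le t_{n+1}=1$ on $\Delta$. Define
$$\tilde U_i(k,y)=\sum_{j=1}^k\big(i-t_j(y)\big).$$
This is a polynomial in $(i,y)$ in which $i$ has coefficient $k$. So diversity holds with $m=1$.

Outcomes do not depend on $X$, so every self-fulfilling prophecy is a point mass. Under the forecast $\delta_y$, moving from slot $j-1$ to slot $j$ changes the utility of type $i$ by $i-t_j(y)$. If $t_k(y)<i<t_{k+1}(y)$, this change is positive for $j\le k$ and negative for $j>k$, so type $i$ chooses slot $k$. These intervals have lengths $g_k(y)$ and cover all but finitely many types. The outcome is thus $g(y)$, and $\delta_y$ is self-fulfilling if and only if $g(y)=y$.

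**Brouwer's theorem:** Let $f:\Delta\to\Delta$ be continuous. Its Bernstein polynomials are $g^N(y)=\mathbb E\,f(S/N)$, where $S$ is multinomial with parameters $N$ and $y$. They map $\Delta$ into $\Delta$ by convexity. They converge to $f$ uniformly, because $f$ is uniformly continuous and $\mathbb E\|S/N-y\|_2^2\le1/N$. By the existence theorem and the first part, each $g^N$ has a fixed point $y^N$. Since $\Delta$ is compact, $(y^N)$ has a limit point, and this is a fixed point of $f$. ∎

## B The characterization theorem in the general setting

In the general setting of Geiger et al., user $i$ sees a private signal $W_i$ and a public signal $V$. A *strategy profile* $s$ prescribes slots $B_i=s_i(W_i,V)$. The outcome is $Y=\bar Y(X,B)$, and user $i$ has bounded utility $U_i=\tilde U_i(W_i,B_i,h_i(Y))$. Two conditions are imposed:

- *Inference-assistability:* $h_i(\bar Y(x,b))$ does not depend on $b_i$.
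- *Assistant-separability:* under every profile, $h_i(Y)$ and $W_i$ are independent given $V$.

Following their Section C, there are two cases. In the first, there are finitely many users and outcomes, and all maps are measurable. In the second, $I=[0,1]$, signals are constant, utilities are jointly measurable in $(i,y)$, and $\bar Y(\cdot,b)$ is measurable for every measurable $b$.

A profile $s$ is a *BNE* if, for every $i$, the slot $s_i(W_i,V)$ almost surely maximizes $k\mapsto\mathbb E_{(k,s_{-i})}(U_i\mid W_i,V)$. Here $(k,s_{-i})$ is $s$ with the strategy of user $i$ replaced by the constant $k$. The BNE is *strict* if each of these maximizers is almost surely unique.

A *policy* $\pi$ assigns a forecast to each value of $V$. Let $s_\pi$ be the profile in which user $i$ picks the lowest maximizer of
$$u_i^\pi(k)=\int\tilde U_i(W_i,k,h_i(y))\,\pi(V)(dy).$$
For a profile $s$, let $\pi_s(V)$ be the conditional distribution of $Y$ given $V$ under $s$. Both constructions are measurable. In the first case they involve only finite sums and finitely many conditional probabilities. In the second, $\pi_s$ is a single distribution, and $u_i^\pi(k)$ is measurable in $i$ by Fubini's theorem. The policy $\pi$ is *self-fulfilling* if $\pi_{s_\pi}(V)=\pi(V)$ almost surely.

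**Proposition 2 (Characterization; Geiger et al., 2019, Theorem 1).** *If $\pi$ is self-fulfilling, then $s_\pi$ is a BNE. If $s$ is a strict BNE, then $\pi_s$ is self-fulfilling.*

*Proof.* For every profile $s$, user $i$ and slot $k$, almost surely
$$\mathbb E_{(k,s_{-i})}(U_i\mid W_i,V)=\mathbb E_s\big(\tilde U_i(W_i,k,h_i(Y))\mid W_i,V\big)=u_i^{\pi_s}(k).$$
The first equality holds by inference-assistability and the second by assistant-separability. So the best responses to the profile $s$ are exactly the best responses to the policy $\pi_s$.

If $\pi$ is self-fulfilling, then $s_\pi$ best-responds to $\pi=\pi_{s_\pi}$, and hence to itself. If $s$ is a strict BNE, it is the only best response to $\pi_s$, so $s_{\pi_s}$ and $s$ agree almost surely for each user. As users are finitely many or signals are constant, they almost surely agree for all users at once. The outcome under the policy $\pi_s$ therefore has conditional distribution $\pi_s(V)$. ∎

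## References

L. E. J. Brouwer. Über Abbildung von Mannigfaltigkeiten. *Mathematische Annalen*, 71:97–115, 1911.

G. E. Cantarella. A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science*, 31(2):107–128, 1997.

M. Dresher, S. Karlin, and L. S. Shapley. Polynomial games. In *Contributions to the Theory of Games I*, pages 161–180. Princeton University Press, 1950.

P. Geiger, M. Besserve, J. Winkelmann, C. Proissl, and B. Schölkopf. Coordinating users of shared facilities via data-driven predictive assistants and game theory. In *35th Conference on Uncertainty in Artificial Intelligence (UAI)*, 2019. Extended version: arXiv:1803.06247.

E. Grunberg and F. Modigliani. The predictability of social events. *Journal of Political Economy*, 62(6):465–478, 1954.

S. Hadikhanloo. Learning in anonymous nonatomic games with applications to first-order mean field games. arXiv:1704.00378, 2017.

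T. Iwase, Y. Tadokoro, and D. Fukuda. Self-fulfilling signal of an endogenous state in network congestion games. arXiv:1705.07574, 2017.

K. P. Rath. A direct proof of the existence of pure strategy equilibria in games with a continuum of players. *Economic Theory*, 2(3):427–433, 1992.

D. Schmeidler. Equilibrium points of nonatomic games. *Journal of Statistical Physics*, 7(4):295–300, 1973.

H. A. Simon. Bandwagon and underdog effects and the possibility of election predictions. *Public Opinion Quarterly*, 18(3):245–253, 1954.

N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Separable and low-rank continuous games. *International Journal of Game Theory*, 37(4):475–504, 2008. arXiv:0707.3462.

J. P. Torres-Martínez. Fixed points as Nash equilibria. *Fixed Point Theory and Applications*, Article 36135, 2006.

H. Uzawa. Walras' existence theorem and Brouwer's fixed-point theorem. *Economic Studies Quarterly*, 13(1):59–62, 1962.

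D. Watling. A second order stochastic network equilibrium model, I: Theoretical foundation. *Transportation Science*, 36(2):149–166, 2002.
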